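# Learning Threshold and Decreasing Cascade Networks with Activations and Suppressions

Claude

*Autonomous unpublished manuscript*

## Abstract

Angluin, Aspnes and Reyzin learn independent cascade networks by activating and suppressing agents and reading the exact probability that one output agent becomes active. They ask which other cyclic networks can be learned, whether one-bit observations can replace exact probabilities, and whether small experiments suffice. We study these questions in the general threshold model, allowing cycles and arbitrary depth.

For exact queries we prove a dichotomy. Take any set of activation functions of bounded arity that is closed under restriction and contains the three-input OR. Its networks can be learned with polynomially many queries if no function has an AND-like restriction, and they require exponentially many otherwise.

For one-bit queries we show that submodular networks of bounded in-degree and bounded weighted out-degree, including such decreasing cascade networks, can be approximately learned in polynomial time. The experiments are nonadaptive and each fixes a constant number of agents, yet the hypothesis is accurate on all experiments. Linear threshold networks need no degree bound. Decreasing cascade networks do need some restriction: we give a class of unbounded degree that takes $O(\sqrt n)$ exact queries but $2^{\Omega(\sqrt n/\log n)}$ one-bit queries at accuracy $1/(32n)$.

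*Key words:* value injection queries, social networks, decreasing cascades, submodularity, active learning

## 1. Introduction

A person who has ignored five recommendations of a product may be unlikely to follow a sixth. Another may act only when two friends agree. The independent cascade model describes neither person, because every attempt at influence succeeds independently of earlier attempts. Kempe, Kleinberg and Tardos [9, 10] introduced the **general threshold model** to allow such dependence. Its best-studied part consists of the **submodular** networks, where influence has diminishing returns. These include the independent cascade, linear threshold and decreasing cascade models.

Suppose such a network is hidden from us. We may activate some agents, suppress others, and watch one output agent. Can we learn to predict the result of every such experiment?

These experiments are the value injection queries of Angluin, Aspnes, Chen and Wu [3], who learn acyclic circuits of constant fan-in and logarithmic depth. They also prove an exponential query lower bound for AND/OR circuits of unbounded fan-in, and NP-hardness for fan-in two. Angluin et al. [2] extend the positive result to boolean probabilistic circuits, again acyclic and of logarithmic depth.

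The closest work to ours is that of Angluin, Aspnes and Reyzin [4]. They learn every independent cascade network from $O(n^2)$ queries that return exact probabilities. Their experiments isolate single paths and fix almost every agent. They also show that a detectable influence can be the combined effect of paths that are each exponentially weak, so their method does not survive sampling error. Among their open problems are other classes of cyclic networks (decreasing cascades in particular), non-exact queries, and limits on the size of a query.

Other work learns cascade and threshold models from observed cascades [8, 12, 13], or learns opinion dynamics by intervention [6]. There the learner sees the states of agents throughout the network. We know of no earlier guarantee for decreasing cascade or general threshold networks with cycles when only one agent is observed.

Two ideas take the place of independence in this paper. The first is an inclusion–exclusion identity, which shows that a smallest experiment of unknown outcome involves just one unknown parameter, unless the network contains something like an AND gate. The second is a ratio of two output differences that estimates a parameter without isolating a path. We analyze the resulting hypothesis with the antisense coupling of Mossel and Roch [11].

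Section 2 defines the model. Section 3 proves the dichotomy for exact queries, which concerns the number of queries and not running time. Section 4 learns submodular networks of bounded in-degree and bounded weighted out-degree in polynomial time from one-bit experiments of constant size. It also shows what can still be learned when these bounds are dropped. Section 5 learns all linear threshold networks from one-bit experiments on three agents. Section 6 separates exact from one-bit queries for decreasing cascade networks of unbounded degree. That separation holds against every algorithm, whether or not it uses paths.

## 2. Model

### 2.1. Threshold Networks

A **network** $S$ has a set $V$ of $n$ agents, an **output agent** $o$, and for each agent $v$ a monotone **activation function** $f_v:2^V\to[0,1]$ that does not depend on $v$. We write $X+v$ and $X-v$ for adding and removing one element. If $f_v$ depends on $u$, then $u$ is an **input** of $v$. In-degree and out-degree refer to this relation, which may have cycles.

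A network is **submodular** if every $f_v$ is submodular and $f_v(\emptyset)=0$. The **weighted out-degree** of $u$ is then $\sum_w f_w(\{u\})$. This is the expected number of agents that $u$ alone activates directly, and it is at most the out-degree. The following networks are submodular [9, 10].

- In a **linear threshold network**, $f_v(X)=\sum_{u\in X}p_{uv}$, where $p_{uv}\ge0$ and $\sum_u p_{uv}\le 1$.
- In an **independent cascade network**, $f_v(X)=1-\prod_{u\in X}(1-p_{uv})$.
- In a **decreasing cascade network**, $f_v(\emptyset)=0$ and the success probability $(f_v(X+u)-f_v(X))/(1-f_v(X))$ is nonincreasing in $X$ wherever it is defined.

### 2.2. Experiments

An **experiment** is a pair $(A,F)$ of disjoint sets of agents. Those in $A$ are **fired**, those in $F$ are **free**, and the rest are **suppressed**. Fired and suppressed agents are **fixed**, and their number is the **size** of the experiment.

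Every agent draws an independent threshold $\theta_v$ uniformly from $(0,1]$. Starting from $X=A$, we repeatedly add to $X$ any free agent $v$ with $\theta_v\le f_v(X)$. The final set $\mathrm{cl}(A,F)$ does not depend on the order of additions. We put
$$S(A,F)=\Pr[o\in \mathrm{cl}(A,F)].$$

In [4] a fixed agent may also be fired with a chosen probability and suppressed otherwise. Such a **fractional** experiment is an average of ordinary experiments with the same free set. Our algorithms do not use fractional experiments, and our lower bounds allow them.

A set $R$ is **quiet at** $A$ if $\theta_w>f_w(A)$ for all $w\in R$. Let $G_A$ be the graph on $V\setminus A$ with an edge $x\to w$ whenever $f_w(A+x)>f_w(A)$. We will use three elementary facts.

**(F1)** If $N\subseteq F\cap\mathrm{cl}(A,F)$, then $\mathrm{cl}(A\cup N,F\setminus N)=\mathrm{cl}(A,F)$.

**(F2)** Let $v\notin A\cup F$ and $X=\mathrm{cl}(A,F)$. Then $\mathrm{cl}(A,F+v)$ equals $\mathrm{cl}(A+v,F)$ if $\theta_v\le f_v(X)$, and equals $X$ otherwise.

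**(F3)** Let $R$ be disjoint from $A+v$, with $f_w(A)<1$ for all $w\in R$. Suppose $G_A$ has a path from $v$ to $o$ whose later vertices lie in $R$. Then with positive probability $R$ is quiet at $A$ and $o\in\mathrm{cl}(A+v,R)$.

For (F3), take a simple path, require $f_w(A)<\theta_w\le f_w(A+x)$ on each of its edges $x\to w$, and require the rest of $R$ to be quiet.

### 2.3. Example

Let $o$ be the AND of two agents $u$ and $v$, each of which activates the other with certainty. A fourth agent activates $u$ with probability $a$ and $v$ with probability $b$.

If either $u$ or $v$ is fixed, the output does not depend on $a$ or $b$. If both are free, it depends only on $(1-a)(1-b)$. So both parameters matter, but neither can be measured separately. Section 3.2 builds a lower bound from this kind of feedback.

### 2.4. Queries and the Learning Problem

An **exact query** on an experiment $e$ returns $S(e)$. A **one-bit query**, called non-exact in [4], returns the state of $o$ in one fresh run of $e$.

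Networks $S$ and $H$ are **$\epsilon$-behaviorally equivalent** if $|S(e)-H(e)|\le\epsilon$ for every experiment $e$. They are **behaviorally equivalent** if this holds with $\epsilon=0$. The learner knows $V$, $o$ and a class containing $S$, and must output such an $H$. It is not told the inputs of any agent.

## 3. General Threshold Networks

A function $f$ **has a conjunction** if there are a set $X$ and distinct $a,b\notin X$ with
$$f(X)=f(X+a)=f(X+b)<f(X+a+b).$$
A monotone submodular function has none. Neither does a function that is strictly increasing in each of its inputs, however far from submodular it is.

A **basis of arity $k$** is a set, possibly infinite, of monotone functions from $\{0,1\}^j$ to $[0,1]$ with $j\le k$. We require it to contain the three-input OR and to be closed under fixing arguments to constants. In a network over the basis, each agent applies one of these functions to distinct other agents.

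**Theorem 1.** *Fix a basis of arity $k$.*

*(a) If no function in the basis has a conjunction, its networks can be learned up to behavioral equivalence with at most $n^{k+1}$ exact queries.*

*(b) Otherwise $2^{\Omega(n)}$ exact queries are necessary, even for randomized learners and networks of in-degree and out-degree at most three.*

### 3.1. No Conjunctions

We prove a stronger statement that needs no degree bound: one query per parameter is enough.

**Lemma 2.** *Let $\mathcal C$ be a class of networks on $V$ whose activation functions have no conjunctions. Suppose that the functions $f_v$ occurring in $\mathcal C$ span a linear space of dimension $q_v$. Then Algorithm 1 learns $\mathcal C$ with at most $\sum_v q_v$ exact queries.*

**Algorithm 1** Learning Networks without Conjunctions

1. Let $\mathcal V=\mathcal C$.
2. While two members of $\mathcal V$ disagree on some experiment:
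   - Choose such an experiment $(A,F)$ with $|F|$ as small as possible.
   - Query it, and remove from $\mathcal V$ all networks inconsistent with the answer.
3. Output any member of $\mathcal V$.

*Proof.* A monotone function with no conjunction has the following property:
$$f(X+a)=f(X)\text{ for all }a\in U\quad\Longrightarrow\quad f(X\cup U)=f(X).\tag{1}$$
Otherwise a minimal $U'\subseteq U$ with $f(X\cup U')>f(X)$ would have two elements $a,b$, and these would give a conjunction at $X\cup (U'-a-b)$.

Consider one iteration, with chosen experiment $(A,F)$. Necessarily $o\in F$. Call a quantity **settled** if it is the same for all members of $\mathcal V$. The outcome of every experiment with fewer than $|F|$ free agents is settled. Put $b_w=f_w(A)$. We will find an agent $v$ and settled numbers $\mu>0$ and $c$ such that every member $S$ of $\mathcal V$ satisfies
$$S(A,F)=\mu b_v+c.\tag{2}$$
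Then $f_v(A)$ is unsettled before the query and settled after it. So the affine hull of the remaining candidates for $f_v$ loses a dimension, and the lemma follows.

If $F=\{o\}$, then $S(A,F)=b_o$ and we are done. Assume $|F|\ge2$. No $b_w$ with $w\in F$ is settled at the value $1$, since then $S(A,F)=S(A+w,F-w)$ would be settled.

For an experiment $(A',F')$ with $A\subseteq A'$ and a set $R\subseteq F'$, define
$$M_R(A',F')=\Pr[R\text{ is quiet at }A\text{ and }o\in\mathrm{cl}(A',F')].$$
If $\theta_w\le b_w$ for all $w$ in a set $N\subseteq R$, then by (F1) we may fire $N$ without changing the final set. The resulting experiment does not read the thresholds in $N$. Inclusion–exclusion therefore gives
$$M_R(A',F')=\sum_{N\subseteq R}(-1)^{|N|}\Big(\prod_{w\in N}b_w\Big)S(A'\cup N,F'\setminus N).\tag{3}$$

We grow a set $R$ with $o\in R\subsetneq F$, maintaining two invariants:

- For each $w\in R$, the value $b_w$ is settled, and hence less than $1$.
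- In every member of $\mathcal V$, each agent of $R$ has a path to $o$ in $G_A$ that stays in $R$.

They hold for $R=\{o\}$, because $b_o=S(A,\{o\})$.

For $v\in F\setminus R$, let $\mu_v=M_R(A+v,R)$. By (3), this is settled. In any member of $\mathcal V$, we have $\mu_v>0$ exactly when $G_A$ has an edge from $v$ into $R$. One direction is (F3). For the other, if there is no such edge and $R$ is quiet at $A$, then $R$ is also quiet at $A+v$.

Suppose every $\mu_v$ is zero. By (1), $f_w(A\cup(F\setminus R))=b_w$ for all $w\in R$. So when $R$ is quiet at $A$, none of its agents ever becomes active in $(A,F)$, and $M_R(A,F)=0$. All terms of (3) for $M_R(A,F)$ other than $S(A,F)$ are settled. Hence $S(A,F)$ is settled, a contradiction.

We can therefore choose $v$ with $\mu_v>0$. When $R$ is quiet at $A$ we have $\mathrm{cl}(A,R)=A$, so (F2) gives
$$M_R(A,R+v)=\mu_v b_v .$$
If $R+v\ne F$, the left side is settled by (3). Then $b_v$ is settled, and we add $v$ to $R$, preserving both invariants. Eventually $R+v=F$. The left side is then $S(A,F)$ plus settled terms, which is (2). $\square$

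Every function of at most $k$ inputs is a multilinear polynomial of degree at most $k$. So we may take $q_v\le\sum_{j\le k}\binom{n-1}{j}\le n^k$, which proves Theorem 1(a).

### 3.2. An Exponential Lower Bound

We hide one choice from each of $m$ pairs, as in Angluin's membership query lower bound for monotone DNF [1]. The difficulty is that the learner can interfere with the mechanism that hides the choices. We use feedback to make such interference erase the information, in the spirit of the self-destructing circuits of [7].

*Proof of Theorem 1(b).* By restriction, the basis contains a two-input function $g$ with $g(0,0)=g(0,1)=g(1,0)=g_0$ and $g(1,1)=g_1>g_0$. It also contains the ORs of one and two inputs.

Let $m\ge2$. For $1\le i\le m$, create agents $t_i,w_{i,0},w_{i,1},y_i,r_i$. Add a chain $z_0,\dots,z_{3m}$ with $o=z_{3m}$, so that $n=8m+1$. List the agents $t_i,y_i,r_i$ in any order as $c_1,\dots,c_{3m}$, and put $\pi(c_j)=z_{j-1}$. Define a network $S_*$ by
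$$
\begin{aligned}
t_i&=t_{i-1}\vee\pi(t_i), & w_{i,b}&=t_i\vee\pi(y_i),\\
y_i&=w_{i,0}\vee w_{i,1}, & r_i&=r_{i-1}\vee y_i\vee\pi(r_i),\\
z_0&=r_m, & f_{z_j}&=g(z_{j-1},c_j)\quad(j\ge1).
\end{aligned}
$$
Here $t_0$ means $t_m$, and $r_0$ is omitted. For $h\in\{0,1\}^m$, obtain $S_h$ by removing the input $t_i$ from $w_{i,h_i}$ for every $i$. Each $S_h$ has in-degree and out-degree at most three. Under common thresholds, its final set is contained in that of $S_*$.

We claim that $S_h(e)=S_*(e)$ unless the free agents among the $w_{i,b}$ are exactly $w_{1,h_1},\dots,w_{m,h_m}$. By averaging, it suffices to consider ordinary experiments. Fix one, and fix the thresholds.

Call $c_j$ **intact** if it is fired, or is a free $t_i$ or $r_i$, or is a free $y_i$ with at least one of $w_{i,0},w_{i,1}$ unsuppressed. In both networks, if $z_{j-1}$ is active, then $c_j$ is active exactly when it is intact. If $z_{j-1}$ is inactive, the state of $c_j$ does not affect $z_j$. So the final state of $z_j$ is the same function of the final state of $z_{j-1}$ in both networks. This function is constant or the identity, and it is constant if $c_j$ is not intact.

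Suppose the outputs differ. Then every $c_j$ is intact, and hence unsuppressed. Moreover $z_0$ is free, active in $S_*$ and inactive in $S_h$. No $r_i$, $y_i$ or $w_{i,b}$ is active in $S_h$, since it would activate $z_0$.

The two networks differ only in inputs from the agents $t_i$, so some $t_i$ is active in $S_h$. These agents form an unsuppressed cycle, so all of them are active. The inactive agent $w_{i,1-h_i}$ must therefore be suppressed. Since $y_i$ is intact and not fired, $w_{i,h_i}$ is unsuppressed. It is also inactive, so it is free. This proves the claim.

Let $e_h$ fire $t_1$, suppress every $w_{i,1-h_i}$, and leave the rest free. With positive probability the thresholds of $z_1,\dots,z_{3m}$ all lie in $(g_0,g_1]$. In that case the output is active in $S_*$, while only the $t_i$ are active in $S_h$. So for $h'\ne h$,
$$S_h(e_h)<S_*(e_h)=S_{h'}(e_h),$$
and the networks $S_h$ are pairwise inequivalent.

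Fix the coins of a learner that makes $Q$ queries, and run it on $S_*$. By the claim, it would receive the same answers from all but $Q$ of the networks $S_h$. Its output is correct for at most one of them. Against a uniformly random $h$, it succeeds with probability at most $(Q+1)2^{-m}$. $\square$

Taking $g$ to be AND shows that deterministic AND/OR circuits with feedback need exponentially many queries even at bounded degree.

## 4. Submodular Networks

We now turn to one-bit queries and efficient algorithms.

**Theorem 3.** *Fix positive integers $k$ and $d$. Every submodular network of in-degree at most $k$ and weighted out-degree at most $d$ can be learned up to $\epsilon$-behavioral equivalence, with probability $1-\delta$, in time polynomial in $n$, $1/\epsilon$ and $\log(1/\delta)$. The algorithm uses nonadaptive one-bit queries of size at most $2kd+2k+1$, and outputs a submodular network of in-degree at most $k$.*

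There is no assumption on depth, and probabilities may be arbitrarily close to, or equal to, $0$ and $1$. Bounded degree does not remove the obstacle found in [4]. In supercritical percolation on a grid, for example, a signal travels far with constant probability although every long path is exponentially weak.

Throughout this section $S$ is submodular. Mossel and Roch [11, Theorem 1] prove that in such a network the expectation of any monotone submodular function of the final set is submodular in the initial set. Apply this to the indicator of $o$, giving every agent outside $F$ the zero activation function. We obtain:

**(MR)** For each $F$, the function $A\mapsto S(A,F)$ is submodular on subsets of $V\setminus F$.

An **entry** is a pair $(v,T)$ with $v,o\notin T$ and $|T|\le k$. We will show that for each entry, either $f_v(T)$ can be estimated or its value hardly matters.

### 4.1. Estimating an Entry

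For an experiment $(T,F)$ that suppresses $v$, define
$$I_v(T,F)=S(T+v,F)-S(T,F),\qquad D_v(T,F)=S(T,F+v)-S(T,F).$$
These are the effects of firing $v$ and of freeing it. Their ratio can exceed $f_v(T)$, because the cascade from $T$ may activate other inputs of $v$. We cannot simply suppress those inputs, since in a cyclic network they may carry the signal from $v$ to the output. The next lemma shows that an input which distorts the ratio can be suppressed without losing too much of the signal. Let $P_v$ be the set of inputs of $v$.

**Lemma 4.**
$$0\ \le\ D_v(T,F)-f_v(T)I_v(T,F)\ \le\sum_{u\in P_v\cap F}I_v(T,F-u).$$

*Proof.* Let $X=\mathrm{cl}(T,F)$. Call $v$ **pivotal** if $o\notin X$ and $o\in\mathrm{cl}(T+v,F)$. This event has probability $I_v(T,F)$. Neither the event nor $X$ depends on $\theta_v$, so (F2) gives
$$D_v(T,F)=\mathbb E[f_v(X)\,\mathbf 1_{v\text{ pivotal}}].$$
We have $0\le f_v(X)-f_v(T)\le1$, and the difference is zero unless $X$ contains some $u\in P_v\cap F$. If $u\in X$, then by (F1) firing $u$ changes neither of the two final sets. Hence
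$$\Pr[u\in X,\ v\text{ pivotal}]\le I_v(T+u,F-u)\le I_v(T,F-u),$$
where the last step is (MR). Summing over $u$ proves the lemma. $\square$

### 4.2. Entries That Can Be Ignored

Changing one activation function can increase the importance of another. So it is not enough to show that unmeasured entries are harmless one at a time. We need a measure of importance that survives all the changes together.

We use the antisense process of [11]. For an experiment $(X,F)$ that suppresses $v$, start with $Z=\{v\}$ and repeatedly add any $w\in F$ with
$$f_w(X\cup Z)-f_w(X)>1-\theta_w.$$
Call the result $Z(X,F,v)$. It has two properties, both from [11].

**(A1)** If $T\subseteq X$ and $F\subseteq F'$, then $Z(X,F,v)\subseteq Z(T,F',v)$.

**(A2)** If $o\notin X$, then
$$\Pr[F\text{ quiet at }X,\ o\in\mathrm{cl}(X+v,F)]=\Pr[F\text{ quiet at }X,\ o\in Z(X,F,v)].$$

Property (A1) follows by induction on the additions, using monotonicity and submodularity. For (A2), reflect each threshold in $F$ by $\theta_w\mapsto 1+f_w(X)-\theta_w$. This preserves the uniform distribution on $(f_w(X),1]$ and exchanges the two rules for adding an agent, apart from ties of probability zero.

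For an entry $(v,T)$, let $Q(v,T)$ be the random set $\{w\notin T+v:\theta_w>f_w(T)\}$. Define the **importance** of the entry by
$$J(v,T)=\Pr[o\in Z(T,Q(v,T),v)].$$
Given a set $\mathcal W$ of entries, call $v$ **suspect at** $X$ if $(v,T)\in\mathcal W$ for some $T\subseteq X$. The next lemma plays the part of the simulation lemmas of reinforcement learning, which also separate known from unknown parameters (see [5]).

**Lemma 5.** *Let $H$ be any network on $V$ with output $o$ and activation functions $f'_v$. Suppose that, outside an event of probability $\beta$,*
$$\theta_v\le f_v(X)\iff\theta_v\le f'_v(X)$$
*holds whenever $v,o\notin X$ and $v$ is not suspect at $X$. Then for every experiment $e$,*
$$|S(e)-H(e)|\le\beta+\sum_{(v,T)\in\mathcal W}J(v,T).$$

*Proof.* Let $e=(A,F)$, order the agents, and use the same thresholds in both networks. Start with $X=A$ and repeat the following as long as $o\notin X$.

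1. If some $w\in F\setminus X$ is not suspect at $X$ and has $\theta_w\le f_w(X)$, add the first such agent. This is an **ordinary step**.
2. Otherwise, if some agent of $F\setminus X$ is suspect at $X$, add the first such agent regardless of its threshold. This is a **forced step**.
3. Otherwise stop.

Suppose the exceptional event does not occur. If the procedure reaches $o$ with no forced step, both networks activate $o$. If it stops without $o$, then $F\setminus X$ is quiet at $X$ in both networks, and neither activates $o$. It remains to bound the probability that it makes a forced step and reaches $o$.

Let $E_{v,X}$ be the event that a forced step adds $v$ when the current set is $X$. Let $F_X$ be the set of agents in $F\setminus X$ that are not suspect at $X$. Suspect agents stay suspect as the set grows. So if this is the last forced step and the procedure reaches $o$, then $o\in\mathrm{cl}(X+v,F_X)$. The probability in question is therefore at most
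$$\sum_{v,X}\Pr[E_{v,X},\ o\in\mathrm{cl}(X+v,F_X)].\tag{4}$$

Fix $v$ and $X$. Let $E'$ be the event corresponding to $E_{v,X}$ for a procedure that bars the agents of $F_X$ from ordinary steps. That procedure never reads their thresholds. When $F_X$ is quiet at $X$, the two procedures make the same step from every subset of $X$. Also, $E_{v,X}$ implies that $F_X$ is quiet at $X$. Thus
$$E_{v,X}=E'\cap\{F_X\text{ is quiet at }X\},$$
where $E'$ is independent of the thresholds in $F_X$. By (A2), we may replace $\mathrm{cl}(X+v,F_X)$ in (4) with $Z(X,F_X,v)$.

On $E_{v,X}$ there is an entry $(v,T)\in\mathcal W$ with $T\subseteq X$, and $F_X\subseteq Q(v,T)$. By (A1),
$$Z(X,F_X,v)\subseteq Z(T,Q(v,T),v).$$
For fixed $v$ the events $E_{v,X}$ are disjoint. So the terms of (4) for $v$ sum to at most $\sum_{T:(v,T)\in\mathcal W}J(v,T)$. $\square$

Next we show that small experiments detect every important entry. For $B$ disjoint from $T+v$, write $I_v[T,B]$ and $D_v[T,B]$ for $I_v(T,F)$ and $D_v(T,F)$ with $F=V\setminus(T\cup B\cup\{v\})$.

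**Lemma 6.** *If the weighted out-degree is at most $d$, then every entry satisfies*
$$J(v,T)\le4^{kd}\max_{|B|\le2kd}I_v[T,B].$$

*Proof.* Let $U=V\setminus(T+v)$ and $b_w=f_w(T)$. Submodularity gives $\sum_w b_w\le kd$. So the set $L=\{w\in U:b_w>1/2\}$ has at most $2kd$ members. Let $N=U\setminus Q(v,T)$. This set contains each $w\in U$ independently with probability $b_w$.

For $F\subseteq U$ with $b_w<1$ throughout $F$, let $\rho(F)$ be the probability that $o\in Z(T,F,v)$, given that $F$ is quiet at $T$. By (A1) and independence of the thresholds, $\rho$ is monotone. Omitting terms of probability zero, we get
$$J(v,T)=\mathbb E\,\rho(U\setminus N)\le\sum_{B\subseteq L}\Pr[N\cap L=B]\,\rho(U\setminus B).$$
If $U\setminus B$ is quiet at $T$, then $\mathrm{cl}(T,U\setminus B)=T$, which does not contain $o$. So (A2) gives
$$I_v[T,B]\ge\Pr[N\subseteq B]\,\rho(U\setminus B)\ge\Pr[N\cap L=B]\,\rho(U\setminus B)\prod_{w\in U\setminus L}(1-b_w).$$
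Finally, $2\le4^{b_w}$ on $L$ and $(1-b_w)^{-1}\le4^{b_w}$ on $U\setminus L$. Hence $2^{|L|}\prod_{w\in U\setminus L}(1-b_w)^{-1}\le4^{kd}$. $\square$

### 4.3. The Algorithm

Set
$$\alpha=\frac{\epsilon}{n2^{k+1}},\qquad\lambda=\frac{\alpha}{2k+8},\qquad\gamma=\frac{\alpha}{3\cdot4^{kd}},\qquad\eta=\gamma\lambda^{k+1}.$$

**Algorithm 2** Learning Submodular Networks from Small Experiments

1. Estimate $S(e)$ to within $\eta/2$ for every experiment of size at most $2kd+2k+1$. Let $\hat I$ and $\hat D$ be the resulting estimates of $I$ and $D$.
2. Call an entry $(v,T)$ **visible** if $\hat I_v[T,B]\ge2\gamma$ for some $B$ with $|B|\le2kd$.
3. For each visible entry, compute
$$\hat f(v,T)=\min\left\{\frac{\hat D_v[T,B]+\eta}{\hat I_v[T,B]-\eta}\ :\ |B|\le2kd+k,\ \hat I_v[T,B]>\eta\right\}.$$
4. For each $v$, find a set $P'_v\subseteq V-v$ of size at most $k$ and a monotone submodular function $f'_v$ into $[0,1]$, depending only on $P'_v$, with $f'_v(\emptyset)=0$ and
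$$\hat f(v,T)-\alpha\le f'_v(T)\le\hat f(v,T)\quad\text{for all visible }(v,T).$$
5. Output the network $H$ with these functions.

By Hoeffding's inequality, polynomially many nonadaptive queries make Step 1 succeed with probability $1-\delta$. Assume from now on that it does, so each $\hat I$ and $\hat D$ has error at most $\eta$.

**Lemma 7.** *Every visible entry satisfies $f_v(T)\le\hat f(v,T)\le f_v(T)+\alpha$.*

*Proof.* By Lemma 4, $\hat D+\eta\ge D\ge f_v(T)I\ge f_v(T)(\hat I-\eta)$ for every $B$. This gives the lower bound.

For the upper bound, start with a set $B$ that witnesses visibility, so $I_v[T,B]\ge\gamma$. While some free input $u$ of $v$ has $I_v[T,B+u]\ge\lambda I_v[T,B]$, add $u$ to $B$. There are at most $k$ additions. For the final $B$ we have $I\ge\gamma\lambda^k$, and so $\eta\le\lambda I$. Lemma 4 gives $D\le(f_v(T)+k\lambda)I$. Since $\lambda\le1/4$, this $B$ is considered in Step 3, and
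$$\hat f(v,T)\le\frac{D+2\eta}{I-2\eta}\le\frac{f_v(T)+(k+2)\lambda}{1-2\lambda}\le f_v(T)+(2k+8)\lambda.\qquad\square$$

*Proof of Theorem 3.* For each choice of $P'_v$, Step 4 is a linear program in at most $2^k$ variables. By Lemma 7, the true function is a solution when $P'_v=P_v$. So the algorithm finishes in polynomial time.

Consider the entries $(v,T)$ with $T\subseteq P_v$ or $T\subseteq P'_v$. There are at most $n2^{k+1}$ of them. Let $\mathcal W$ consist of the invisible ones. By Lemma 6, each has importance at most $4^{kd}\cdot3\gamma=\alpha$. For each visible one, the tests $\theta_v\le f_v(T)$ and $\theta_v\le f'_v(T)$ disagree with probability at most $\alpha$. Let the exceptional event be the union of these disagreements.

Suppose this event does not occur, that $v,o\notin X$, and that $v$ is not suspect at $X$. Then $(v,X\cap P_v)$ and $(v,X\cap P'_v)$ are both visible. If $\theta_v\le f_v(X)=f_v(X\cap P_v)$, then $\theta_v\le f'_v(X\cap P_v)\le f'_v(X)$. The converse follows in the same way from $X\cap P'_v$. Lemma 5 now bounds the error on every experiment by $n2^{k+1}\alpha=\epsilon$. $\square$

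### 4.4. No Bound on the Out-Degree

For choosing influential agents, the relevant experiments are those that suppress nobody. We can predict these even if some agents directly influence the whole population.

**Theorem 8.** *Fix $k$. For every submodular network $S$ of in-degree at most $k$, nonadaptive one-bit queries of size at most $2k+1$ suffice to find, with probability $1-\delta$, a network $H$ such that*
$$|S(A,V\setminus A)-H(A,V\setminus A)|\le\epsilon\quad\text{for all }A\subseteq V.$$
*The time is polynomial in $n$, $1/\epsilon$ and $\log(1/\delta)$. The network $H$ need not be submodular.*

*Proof.* Run Steps 1–3 with $d=0$ and $\alpha=\epsilon/n^{k+1}$, defining $\lambda,\gamma,\eta$ from these as before. Lemma 7 still holds, because its proof did not use the out-degree. Give each visible entry the value $\min(1,\hat f(v,T))$ and each invisible entry the value $1$. Let $f'_v(X)$ be the largest value of an entry $(v,T)$ with $T\subseteq X$. Then $f'_v(X)\ge f_v(X)$ whenever $o\notin X$.

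Let $\mathcal W$ consist of all invisible entries. Let the exceptional event be that $f_v(T)<\theta_v\le\hat f(v,T)$ for some visible entry. Repeat the proof of Lemma 5 with $F=V\setminus A$, but allow suspect agents to take ordinary steps too. Outside the exceptional event, the outputs again differ only if the procedure makes a forced step and reaches $o$. The same factorization holds with $F_X=V\setminus(X+v)$, and it bounds this probability by
$$\sum_{v,X}\Pr[E_{v,X},\ o\in Z(X,V\setminus(X+v),v)].$$

On $E_{v,X}$, take an invisible entry $(v,T)$ with $T\subseteq X$, and put $C=\mathrm{cl}(T,V\setminus(T+v))$. Since $V\setminus(X+v)$ is quiet at $X$, we have $C\subseteq X$. By (A1) and disjointness, the sum is at most
$$\sum_{(v,T)\in\mathcal W}\Pr[o\notin C,\ o\in Z(C,V\setminus(C+v),v)].$$

For a fixed set $c$, the event $C=c$ is the intersection of the event that $V\setminus(c+v)$ is quiet at $c$ with an event about the thresholds in $c$. By (A2) and (F1), the term for $(v,T)$ therefore equals
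$$\Pr[o\notin C,\ o\in\mathrm{cl}(T+v,V\setminus(T+v))]=I_v[T,\emptyset]\le3\gamma=\alpha.$$
Each of the at most $n^{k+1}$ entries, visible or not, contributes at most $\alpha$ to the error. $\square$

### 4.5. Exact Queries with No Degree Bounds

An arbitrary decreasing cascade agent has exponentially many parameters, so efficient learning needs some restriction on the activation functions. A class has **order $k$** if a known polynomial-time rule computes $f_v(X)$ from the values $f_v(T)$ with $T\subseteq X$ and $|T|\le k$. Independent cascade and linear threshold networks have order one. Networks of in-degree $k$ have order $k$, as do networks whose activation functions are polynomials of degree $k$.

**Theorem 9.** *For fixed $k$, every class of submodular networks of order $k$ can be learned up to behavioral equivalence with $O(n^{k+3})$ exact queries and polynomially many arithmetic operations.*

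*Proof.* For each $T$ with $o\notin T$ and $|T|\le k$, start with $R=\emptyset$. While some unmeasured entry $(v,T)$ has $I_v(T,R)>0$, do the following. Starting from $F=R$, remove one agent at a time from $F$ for as long as $I_v(T,F)$ can be kept positive. Lemma 4 then gives
$$f_v(T)=D_v(T,F)/I_v(T,F).$$
Mark the entry as measured, and add $v$ to $R$ if $f_v(T)<1$. This takes $O(n^3)$ queries for each $T$. The entry $(o,T)$ is always measured.

Suppose an unmeasured entry has $J(v,T)>0$. By (1), each agent added in the antisense process has an edge in $G_T$ from an earlier one. So $G_T$ has a path from $v$ to $o$. Let $x$ be the last agent on it whose entry is unmeasured. Every later agent $w$ is measured and has $f_w(T)<1$, so it belongs to $R$. By (F3), $I_x(T,R)>0$, and the loop would not have ended.

Thus all unmeasured entries have importance zero. Let $\mathcal W$ be the set of these entries. For $X\subseteq V-v$, put $f'_v(X)=1$ if $o\in X$ or $v$ is suspect at $X$. Otherwise compute $f'_v(X)=f_v(X)$ by the rule for the class. These functions are monotone, and Lemma 5 applies with $\beta=0$. $\square$

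## 5. Linear Threshold Networks

For linear threshold networks, one-bit queries need neither degree bound.

**Theorem 10.** *Every linear threshold network can be learned up to $\epsilon$-behavioral equivalence, with probability $1-\delta$, from nonadaptive one-bit queries of size at most three. The time is polynomial in $n$, $1/\epsilon$ and $\log(1/\delta)$.*

*Proof.* We use the live-edge description from [9]. Each agent $x$ independently selects at most one input, selecting $y$ with probability $p_{yx}$. The final set is distributed as the set reachable from the fired agents along selected edges into free agents.

Follow the selections backward from $o$, and stop when there is no selection or an agent would repeat. The output is active exactly when this walk meets a fixed agent and the first one it meets is fired. So it suffices to learn the distribution of the walk to within $\epsilon$ in total variation.

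Write $\sigma(x;B)$ for the outcome of firing $x$, suppressing $B$ and leaving the rest free. Fix $y\ne o$. For $x\ne y$, let $\xi_x$ indicate that the walk visits $x$ without having visited $y$. Its expectation is $\pi_y(x)=\sigma(x;\{y\})$. For $z,x\ne y$, let $M_y(z,x)$ be the probability that $\xi_x=1$ and $z$ is visited no later than $x$. Then
$$M_y(x,x)=\pi_y(x),\qquad M_y(z,x)=\pi_y(x)-\sigma(x;\{y,z\})\quad(z\ne x).$$
The probability that the walk visits $z$ and later $y$ is $a_y(z)=\sigma(y;\emptyset)-\sigma(y;\{z\})$. Splitting this event according to the agent just before $y$ gives
$$M_yp_y=a_y,\qquad\text{where }p_y=(p_{yx})_{x\ne y}.$$

Of two distinct visited agents, exactly one comes first. Hence
$$M_y+M_y^{\mathsf T}=\mathbb E[\xi\xi^{\mathsf T}]+\mathrm{diag}(\pi_y)\succeq\mathrm{diag}(\pi_y).\tag{5}$$

Estimate all entries of every $M_y$ and $a_y$ to within $\eta=\epsilon^2/(4n^5)$. By linear programming, find weights $p'_{yx}\ge0$ with $\sum_yp'_{yx}\le1$ for all $x$ and $\|\hat M_yp'_y-\hat a_y\|_\infty\le n\eta$ for all $y\neq o$. The true weights are feasible. Put $\Delta_y=p'_y-p_y$. Then $\|M_y\Delta_y\|_\infty\le2n\eta$ and $\|\Delta_y\|_1\le n$, so (5) gives
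$$\sum_x\pi_y(x)\Delta_{yx}^2\le2\Delta_y^{\mathsf T}M_y\Delta_y\le4n^2\eta.$$

Couple the two walks step by step. After a common history ending at $x$, they separate with probability at most the sum of $|\Delta_{yx}|$ over unvisited $y$. By the Cauchy–Schwarz inequality, the probability that they ever separate is at most
$$\sum_{y\ne o}\sum_{x\ne y}\pi_y(x)|\Delta_{yx}|\le n\sqrt{n\cdot4n^2\eta}=\epsilon.\qquad\square$$

## 6. Limitations of One-Bit Queries

Theorems 9 and 10 might suggest that one-bit queries suffice for any submodular class with simple activation functions. We show that they do not, even when only one agent departs from the independent cascade model.

**Theorem 11.** *For infinitely many $n$ there is a class of decreasing cascade networks on $n$ agents with the following properties. All agents but one are independent cascade agents. The target can be identified with $O(\sqrt n)$ exact queries. Learning it up to $\frac1{32n}$-behavioral equivalence with probability $1/2$ requires $2^{\Omega(\sqrt n/\log n)}$ one-bit queries.*

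*Proof.* For $m\ge2$, put $s=\lceil4m\ln^2(4m)\rceil$, $p=\ln(4m)/s$ and $N=2ms$. Then
$$m(1-p)^s\le\tfrac14,\qquad msp^2\le\tfrac14.\tag{6}$$

The agents are $u$, the agents $z_0,\dots,z_m$ with $o=z_m$, and groups $W_{i,0},W_{i,1}$ of $s$ agents each, for $1\le i\le m$. Write $W_i=W_{i,0}\cup W_{i,1}$ and $W=\bigcup_iW_i$. We have $n=N+m+2$ and $m=\Theta(\sqrt n/\log n)$.

The agent $u$ has no inputs. Each $w\in W_i$ has an edge of probability $1$ from $z_{i-1}$, an edge of probability $p$ from $u$, and an edge of probability $p$ to $z_i$. These are independent cascade edges, so we may regard each as independently open or closed.

For $h\in\{0,1\}^m$, let $K_h=\bigcup_iW_{i,1-h_i}$. In the network $S_h$, the remaining agent $z_0$ has activation function $1-(1-1/N)^{\ell(X)}$, where
$$
\ell(X)=\begin{cases}
|X\cap W|&\text{if }u\notin X,\\
N&\text{if }u\in X\text{ and }X\cap K_h=\emptyset,\\
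N+1&\text{if }u\in X\text{ and }X\cap K_h\ne\emptyset.
\end{cases}
$$
The function $\ell$ is monotone. The gain from a new member of $W$ is $1$ when $u$ is absent. When $u$ is present it is at most $1$ and nonincreasing. So $\ell$ is submodular, and $S_h$ is a decreasing cascade network. Define $S_*$ in the same way, but with $\ell(X)=N+1$ whenever $u\in X$.

The networks $S_h$ and $S_*$ agree if $z_0$ is fixed. If it is free in $e$, let $X$ be the final set obtained by suppressing it instead. With $\kappa=(1-1/N)^N/N\ge1/(4N)$, fact (F2) gives
$$S_*(e)-S_h(e)=\kappa\Pr[u\in X,\ X\cap K_h=\emptyset,\ z_0\text{ pivotal}].\tag{7}$$

*Exact queries.* Fire $u$ and one agent $w\in W_{i,0}$. Leave free all the $z_j$ and one other agent in each $W_j$, and suppress the rest. If $w\in K_h$, then (7) is zero. Otherwise it is positive, since its event occurs when the edges out of $u$ and the edge from $w$ to $z_i$ are closed and all other edges are open. The learner knows $S_*$, so $m$ queries determine $h$.

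*The networks are far apart.* Let $e_h$ fire $u$, suppress $K_h$ and leave the rest free. Then $z_0$ is pivotal provided that every $W_i$ has a free agent with an open edge to $z_i$, and no free agent of $W$ has both of its probability-$p$ edges open. By (6), this has probability at least $1/2$. So $S_*(e_h)-S_h(e_h)\ge\kappa/2$.

For $h'\ne h$, the set $K_{h'}$ contains a whole group that is free in $e_h$. The set $X$ misses that group with probability at most $(1-p)^s\le1/4$. Therefore
$$S_{h'}(e_h)-S_h(e_h)\ge\kappa/4>\frac1{16n}.$$
No hypothesis is $\frac1{32n}$-behaviorally equivalent to two of the networks.

*One-bit queries.* Fix any experiment, possibly fractional. If $z_0$ is pivotal, then firing it changes the state of $z_m$. Working backward, it changes the state of each $z_i$ with $i\ge1$ through a free agent of $W_i$. So the event in (7) implies the following for every $i$:

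- Some free agent of $W_i$ has an open edge to $z_i$.
- No free agent of $W_{i,1-h_i}$ has an open edge from $u$.

These $2m$ conditions concern disjoint sets of edges. Let $t_{i,b}$ be the number of free agents in $W_{i,b}$, and put $a_{i,b}=(1-p)^{t_{i,b}}$. For a uniformly random $h$,
$$\mathbb E_h|S_*(e)-S_h(e)|\le\prod_{i=1}^m\frac{a_{i,0}+a_{i,1}}2\,(1-a_{i,0}a_{i,1})\le2^{-m},$$
because $a+a'\le1+aa'$ for $a,a'\in[0,1]$.

Couple the runs of a $Q$-query learner on $S_h$ and on $S_*$. The run on $S_*$ is independent of $h$, so the two runs differ with probability at most $Q2^{-m}$. The hypothesis produced on $S_*$ is accurate for at most one $h$. The learner therefore succeeds with probability at most $(Q+1)2^{-m}$. $\square$

## 7. Open Problems

Theorem 3 bounds both the in-degree and the weighted out-degree, while the networks of Theorem 11 have neither bounded. We do not know whether bounded in-degree alone allows every experiment on a submodular network to be predicted from polynomially many one-bit queries. Theorem 8 gives this only for experiments without suppressions.

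Our dichotomy concerns the number of exact queries. It would be interesting to know which conjunction-free bases can be learned in polynomial time, and which can be learned from one-bit queries. The arguments of Section 4 use submodularity throughout.

Finally, the exponent in Theorem 3 grows with $k$ and $d$. Is there an algorithm whose running time is a fixed polynomial in $n$ and $1/\epsilon$, multiplied by a function of $k$ and $d$?

## References

[1] D. Angluin. Queries and concept learning. *Machine Learning*, 2(4):319–342, 1988.

[2] D. Angluin, J. Aspnes, J. Chen, D. Eisenstat, and L. Reyzin. Learning acyclic probabilistic circuits using test paths. *J. Mach. Learn. Res.*, 10:1881–1911, 2009.

[3] D. Angluin, J. Aspnes, J. Chen, and Y. Wu. Learning a circuit by injecting values. *J. Comput. Syst. Sci.*, 75(1):60–77, 2009.

[4] D. Angluin, J. Aspnes, and L. Reyzin. Optimally learning social networks with activations and suppressions. *Theor. Comput. Sci.*, 411(29–30):2729–2740, 2010.

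[5] R. Brafman and M. Tennenholtz. R-MAX: A general polynomial time algorithm for near-optimal reinforcement learning. *J. Mach. Learn. Res.*, 3:213–231, 2002.

[6] D. Chistikov, L. Estrada, M. Paterson, and P. Turrini. Learning a social network by influencing opinions. In *AAMAS*, 2024.

[7] Y. Ishai, M. Prabhakaran, A. Sahai, and D. Wagner. Private circuits II: Keeping secrets in tamperable circuits. In *EUROCRYPT*, 2006.

[8] A. Kagan, E. Levina, and J. Zhu. Flexible modeling of information diffusion on networks with statistical guarantees. arXiv:2411.09100, 2024.

[9] D. Kempe, J. Kleinberg, and É. Tardos. Maximizing the spread of influence through a social network. In *KDD*, pages 137–146, 2003.

[10] D. Kempe, J. Kleinberg, and É. Tardos. Influential nodes in a diffusion model for social networks. In *ICALP*, pages 1127–1138, 2005.

[11] E. Mossel and S. Roch. Submodularity of influence in social networks: From local to global. *SIAM J. Comput.*, 39(6):2176–2188, 2010. Theorem numbering as in arXiv:math/0612046.

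[12] H. Narasimhan, D. Parkes, and Y. Singer. Learnability of influence in networks. In *NIPS*, 2015.

[13] J. Pouget-Abadie and T. Horel. Inferring graphs from cascades: A sparse recovery framework. In *ICML*, 2015.
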